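# Exact Recovery of Vertex-Series-Parallel Partial Orders from Noisy Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy on $n$ actors is observed through independent queues. Each queue holds $m$ randomly chosen actors, and at each position somebody jumps the queue with unknown probability $p$. We determine how many queues are needed to recover the hierarchy exactly when it is a vertex-series-parallel partial order (VSP). For fixed $p<1$ the minimax number is $\Theta(n^2m^{p-1}\log n)$. For complete lists this is $\Theta(n^{1+p}\log n)$, so noise changes the exponent. Maximum likelihood attains the rate, and Bayesian posteriors attain it on average over any prior on VSPs. General partial orders require $e^{\Omega(m)}$ lists. Among classes closed under taking suborders and replacing actors by chains, the VSPs are the largest that avoid this bound. We also give polynomial-time estimators, with an optimal number of lists in the complete, noise-free case.

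## 1 Introduction

Rank-order data are often constrained by a hierarchy which leaves some pairs of actors unordered. Mannila and Meek (2000) model each list as a uniformly random *linear extension* (LE) of a partial order. Nicholls and Muir Watt (2011) add "queue-jumping" errors, and Nicholls et al. (2025) use that model to reconstruct precedence among mediaeval bishops. The likelihood involves counting LEs, which is #P-complete (Brightwell and Winkler, 1991). Jiang, Nicholls and Lee (2023) therefore develop Bayesian inference for VSPs, where counting is fast, and assess reconstruction by simulation.

In this work the individual order relations are the object of inference. It is therefore important to know how many lists are needed to get them right.

Existing guarantees rely on seeing enough pairs in both orders. Without noise, the maximum likelihood partial order is the intersection of the lists, and it converges to the truth (Jiang and Nicholls, 2024; compare Beerenwinkel et al., 2007). Li et al. (2026) measure recoverability by the fraction of unordered pairs seen both ways round. Leemans et al. (2014) prove rediscovery of block-structured process models from sufficiently complete logs, and find experimentally that smaller logs suffice. However, full coverage of pairs can take exponentially many lists. For two parallel chains of length $n/2$, the bottom of one precedes the top of the other with probability $1/\binom{n}{n/2}$. We know of no earlier polynomial bound for exact recovery of VSPs from random LEs.

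**Contributions.** We show that restricting to VSPs gives an exponential saving in data as well as in computation. Our main technical result (Sec. 3) bounds the number of VSPs whose list distributions are close to a given one. It yields the minimax number of lists, up to constants, for every list length and every fixed noise level, together with posterior concentration (Sec. 4). We then show that the class of VSPs is maximal for subexponential recovery (Sec. 5), and give polynomial-time estimators (Sec. 6).

### 1.1 Background

Write $x\succ_v y$ if $x$ is above $y$ in $v$, and $v[R]$ for the suborder on $R\subseteq[n]$. Lists run from top to bottom. The set $\mathcal V_{[n]}$ of VSPs is generated from single actors by series composition $A\otimes B$, which puts $A$ above $B$, and parallel composition $A\oplus B$, which adds no relations. A *binary decomposition tree* (BDT) records these operations as $S$- and $P$-nodes. Merging adjacent nodes of equal type gives the unique *multi-decomposition tree* (MDT). We identify a node with its set of actors. An order is a VSP exactly when it has no suborder isomorphic to $\{1\succ3,\ 1\succ4,\ 2\succ4\}$ (Valdes et al., 1979).

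Let $U(y)$ and $D(y)$ be the sets of actors above and below $y$. A *class* is a maximal set of actors with the same $U(y)$. A *junction* is a pair $(M,M')$ of consecutive children of an $S$-node in the MDT, with $M$ above $M'$.

Each non-maximal $y$ is maximal in $M'$ for exactly one junction, found at the lowest $S$-ancestor whose first child does not contain $y$. Then $U(y)$ consists of $M$ and the actors above all of $M$. Dually, each non-minimal $x$ is minimal in $M$ for exactly one junction, and $D(x)$ consists of $M'$ and the actors below all of $M'$. The immediate superiors of $y$ and immediate inferiors of $x$ are therefore
$$I(y)=\min M,\qquad J(x)=\max M'.$$
So $J(x)$ is a class, and all members of $I(y)$ have the same inferiors. We set $J(x)=\emptyset$ for minimal $x$, and add a subscript when the order needs naming.

An actor $y\in R$ is *free* in $R$ if $U(y)\cap R=\emptyset$, and *blocked* otherwise. Let $\sigma_R(y)$ be the probability that a uniform LE of $v[R]$ starts with $y$. It is zero if $y$ is blocked or absent, and we put $\sigma_R(S)=\sum_{y\in S}\sigma_R(y)$. A uniform LE restricts to a uniform LE on each node, and shuffles the children of a $P$-node uniformly (Wells, 1971). Hence for free $y$, in any BDT,
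$$\sigma_R(y)=\prod_{X}\frac{|X_y\cap R|}{|X\cap R|},\tag{1}$$
where $X$ runs over the $P$-ancestors of $y$ and $X_y$ is the child containing $y$. This gives
$$\sigma_R(y)\ge 1/|R|\ \text{ if $y$ is free},\qquad \sigma_R(x)\le 1/|R|\ \text{ if $x$ is minimal in }v[R],\tag{2}$$
$$\sigma_R(y)\ge\tfrac12\sigma_{R-x}(y)\quad\text{if $x$ is not above }y.\tag{3}$$
For (2), the product over all ancestors is $1/|R|$, and an actor which is both free and minimal has a uniform position. For (3), restoring $x$ can decrease only the factor at the lowest common ancestor of $x$ and $y$, and at most halves it.

## 2 Queue-Jumping Observation Model

Fix $0\le p\le\bar p<1$. The analyst knows $\bar p$ but not $p$. Let $2\le m\le n$.

**Definition 1 (Queue-jumping model).** Choose $R_m$ uniformly among the $m$-subsets of $[n]$. For $k=m,\dots,1$, remove one actor from the *state* $R_k$ to get $R_{k-1}$. With probability $p$ a uniformly chosen actor *jumps*. Otherwise an actor drawn from $\sigma_{R_k}$ is *served*. We observe only the order of removal. Its law is $Q_{v,p}$.

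This is the QJ-U model of Jiang et al. (2023) with random attendance. Their QJ-D model follows by reversing all orders. When $p=0$ the list is a uniform LE of $v[R_m]$. The data are $N$ independent lists. Put
$$\varepsilon=m^{1-p}/n^2 .$$
Positive constants $c,C$ depend only on $p$ and $\bar p$ and may change between occurrences. We write $\mathbb E_v$ for expectation under $Q_{v,p}$ or its powers.

To see where $\varepsilon$ comes from, compare $(B\oplus x)\otimes y$ with $(B\otimes y)\oplus x$ for a large order $B$. The two behave differently mainly when $x$ and $y$ both wait until the end. Actor $x$ does so with probability about $1/n$. Actor $y$ must attend, with probability $m/n$, and never jump, with probability about $m^{-p}$.

## 3 Separation of VSPs

Let $H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ be squared Hellinger distance, and write $H^2(v,w)=H^2(Q_{v,p},Q_{w,p})$. Our first theorem says that no pair is much closer than the example above, and that few orders lie close to any given one.

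**Theorem 1.** *Let $v\in\mathcal V_{[n]}$.*

1. *Every VSP $w\ne v$ has $H^2(v,w)\ge c\varepsilon$.*
2. *For every $d>0$, at most $n^{Cd}$ VSPs $w$ have $H^2(v,w)\le d\varepsilon$.*
3. *For every VSP $w$ and $p'\in[0,\bar p]$, we have $H^2(Q_{v,p},Q_{w,p'})\ge cH^2(v,w)$.*

**Proof (Theorem 1).** The proof is in Appendix A. Proposition 1 compares Hellinger distance with disagreements accumulated along the queue, and gives part 3. Proposition 2 shows that the actors needed to witness a relation survive with sufficient probability. Proposition 3 shows that, if many actors lose their relations to their immediate inferiors, their contributions to the distance add up. Proposition 4 shows that nearby VSPs have the same classes, apart from $O(d)$ actors. In Appendix A.5 we use these results to encode each nearby VSP in $O(d\log n)$ bits, which gives parts 1 and 2. ∎

Part 2 is what makes the final rate sharp. Part 1 and a union bound over all $e^{\Theta(n\log n)}$ VSPs would lose a factor of $n$.

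## 4 Recovering the VSP

Let $L_{w,p'}$ be the likelihood of the $N$ lists, and let $(\hat v,\hat p)$ maximise it over $\mathcal V_{[n]}\times[0,\bar p]$.

**Theorem 2.** *If $N\ge C\varepsilon^{-1}\log n$, then $\Pr_v(\hat v\neq v)\le e^{-cN\varepsilon}$ for every VSP $v$. Conversely, let $n\ge10$ and $0<\delta\le1/8$. Any estimator with error probability at most $\delta$ for every VSP needs $N\ge c\varepsilon^{-1}\log(n/\delta)$, even if it knows $p$. The minimax number of lists is therefore*
$$\Theta\big(n^2m^{p-1}\log(n/\delta)\big).$$

**Proof (Theorem 2).** The lower bound is in Appendix B. For the upper bound, let $T=Nm$. The likelihood $L_{w,p'}$ is a non-negative combination of the functions $p'^j(1-p')^{T-j}$. On $[0,\bar p]$ the $j$th is maximised at $p_j=\min(j/T,\bar p)$. Hence $L_w^*:=\sup_{p'}L_{w,p'}\le\sum_{j=0}^TL_{w,p_j}$. By part 3 of Theorem 1,
$$\mathbb E_v\sqrt{L^*_w/L_{v,p}}\le\sum_j\big(1-H^2(Q_{v,p},Q_{w,p_j})\big)^N\le(T+1)e^{-cNH^2(v,w)}.\tag{4}$$
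Group the orders $w\ne v$ by $i=\lfloor H^2(v,w)/(c_1\varepsilon)\rfloor\ge1$, where $c_1$ is the constant in part 1. By part 2, once $N\varepsilon$ exceeds a large multiple of $\log n$,
$$\sum_{w\ne v}e^{-cNH^2(v,w)}\le\sum_{i\ge1}n^{Ci}e^{-cc_1N\varepsilon i}\le e^{-c'N\varepsilon}.\tag{5}$$
An error requires $L_w^*\ge L_{v,p}$ for some $w\neq v$. Apply Markov's inequality, (4) and (5). The factor $T+1$ is absorbed because $T\le n^3N\varepsilon$. ∎

Now take any prior $\pi$ on $\mathcal V_{[n]}$ and an independent prior $\mu$ on $[0,\bar p]$. Assume that $\mu([p,p+t])\ge t^\alpha$ for some $\alpha$ and all $0<t\le1/2$. A density which is continuous and positive at $p<\bar p$ suffices, as does a point mass at $p$. Constants in the next result may depend on $\alpha$.

**Corollary 1.** *If $N\ge C\varepsilon^{-1}\log n$, then*
$$\sum_v\pi(v)\,\mathbb E_v\big[1-\pi(v\mid\text{data})\big]\le e^{-cN\varepsilon}.$$
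*For uniform $\pi$ the bound holds for each $v$ separately.*

**Proof (Corollary 1).** For $p\le p'\le p+(1-p)/T$, each factor of $L_{v,p'}$ is at least $1-1/T$ times the corresponding factor of $L_{v,p}$. So $\int L_{v,p'}\,d\mu\ge T^{-C}L_{v,p}$. Using $\min(1,t)\le\sqrt t$ and (4),
$$\pi(v)\,\mathbb E_v\,\pi(w\mid\text{data})\le T^C\sqrt{\pi(v)\pi(w)}\;e^{-cNH^2(v,w)}.$$
For uniform $\pi$, apply (5). In general, bound the square root by $(\pi(v)+\pi(w))/2$, sum over pairs $v\ne w$, and use the symmetry of $H$ and (5). ∎

When $\pi(v\mid\text{data})>0.9$, the consensus orders of Jiang et al. (2023) at thresholds $0.5$ and $0.9$ both equal $v$. Hard instances are also common under their prior. If its series probability is $q$, every estimator has average error at least $q(1-q)/16$ when $n\ge4$ and $N\le c/\varepsilon$ (Appendix B). For that prior, Corollary 1 is therefore sharp up to the logarithm.

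## 5 Larger Classes of Partial Orders

Definition 1 makes sense for any partial order. Call a family of finite orders *closed* if it is preserved by relabelling, taking suborders, and replacing an actor by a chain whose members inherit that actor's relations. The VSPs form a closed family.

**Theorem 3.** *If a closed family contains an order which is not a VSP, then for $n\ge4$ recovering its members with error probability at most $1/4$ requires $N\ge ce^{cm}$. Thus a closed family is recoverable from $e^{o(n)}$ complete lists if and only if all its members are VSPs.*

**Proof (Theorem 3).** The family contains the forbidden four-actor order. It therefore contains the order $h'$ made of two parallel chains $A,B$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. It also contains the order $h$ which adds the single relation $x\succ y$, where $x$ is the top of $A$ and $y$ the bottom of $B$.

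Couple the two queues from a common $R_m$. By Hoeffding's inequality, both chains have at least $m/4$ members in $R_m$, except with probability $Ce^{-cm}$. During the first $\lfloor m/8\rfloor$ steps their remaining sizes $a,b$ are then at least $m/8$. At most one of the $\binom{a+b}a$ LEs of $h'[R]$ violates $h$. So each of these steps can be coupled with failure probability at most $2^{-m/8}$.

At each such step under $h'$, actor $x$, if present, leaves with probability at least $(1-p)/8$. Once it is absent, the transition laws agree. The total variation distance between the list laws is thus at most $Ce^{-cm}$, and the two error probabilities sum to at least $1-NCe^{-cm}$. The last claim follows with Theorem 2. ∎

## 6 Polynomial-Time Recovery

We do not know how to compute $\hat v$ efficiently, but other estimators are efficient.

**Theorem 4.** *A VSP can be recovered with probability at least $1-\delta$:*

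1. *from $O(n\log(n/\delta))$ lists in $O(n^3N)$ arithmetic operations, if $p=0$ and $m=n$;*
2. *with number of lists and running time polynomial in $n$ and $\log(1/\delta)$, for any $m$ and unknown $p\le\bar p$.*

The algorithms and proofs are in Appendix C. The number of lists in part 1 is optimal by Theorem 2.

## 7 Discussion and Conclusion

VSPs were adopted for rank data because their likelihoods are easy to evaluate. They also mark the boundary, among closed families, between polynomial and exponential data requirements. The rate has a consequence for data collection. The total number of recorded names needed is of order $n^2m^p\log n$. Without noise it does not depend on list length, while with queue-jumping short lists are more economical in the worst case.

Our results assume uniformly random attendance and a correctly specified model, and the constants are not optimised. We leave three questions open: whether the optimal rate is attainable in polynomial time with noise; whether Corollary 1 holds for each $v$ under the prior of Jiang et al. (2023); and what the rate is in their bi-directional model, where the order of removals is hidden.

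## Appendix A: Proof of Theorem 1

### A.1 Part I: Distance along the queue

The first lemma is of a standard kind (Jacod and Shiryaev, 2003, Ch. V; Jayram, 2009). We prove the form we need.

**Lemma 1.** *Let $P,Q$ be laws of a finite sequence, specified by transition kernels on a finite set. Let $h_t^2$ be the squared Hellinger distance between the kernels at step $t$, let $A=\sum_th_t^2$, and let $\Delta=\mathbb E_P\min(1,A)$. Then $\Delta/10\le H^2(P,Q)\le28\Delta$.*

**Proof.** Work under $P$, and write $H^2=H^2(P,Q)$. Let $Z_t$ be the square root of the likelihood ratio after $t$ steps. Its conditional mean is $Z_{t-1}(1-h_t^2)$, so $H^2=\mathbb E\sum_tZ_{t-1}h_t^2$. For any stopping time $\tau$,
$$\mathbb E(1-Z_\tau)^2\le2(1-\mathbb EZ_\tau)\le2H^2.$$
So $Z$ falls below $1/2$ with probability at most $8H^2$. The expectation of $A$ on the complementary event is at most $2H^2$. Thus $\Delta\le10H^2$.

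Now let $\tau$ be the last time the partial sum $A_t$ is at most $1/2$. This is a stopping time because $h_t$ is predictable. Put $\eta=1-\mathbb EZ_\tau$. The martingale $Z_t/\prod_{s\le t}(1-h_s^2)$, stopped at $\tau$, gives $1\le\mathbb E[Z_\tau(1+2A_\tau)]$. By Cauchy–Schwarz,
$$\eta\le2\mathbb E[Z_\tau A_\tau]\le2\Delta+2\sqrt{\eta\Delta},$$
so $\eta\le8\Delta$. Finally, $z\le2+(z-1)^2$ gives
$$H^2\le\eta+\mathbb E[Z_\tau;A>1/2]\le3\eta+2P(A>1/2)\le28\Delta.\qquad∎$$

For VSPs $v,w$ define
$$\Lambda=\sum_{k=1}^mH^2(\sigma^v_{R_k},\sigma^w_{R_k}),\qquad\Delta(v,w)=\mathbb E_v\min(1,\Lambda).$$

**Proposition 1.** *For all $p'\in[0,\bar p]$, we have $cH^2(v,w)\le\Delta(v,w)\le CH^2(Q_{v,p},Q_{w,p'})$.*

**Proof.** The first inequality follows from Lemma 1 and joint convexity of $H^2$. For the second, it suffices by Lemma 1 to compare single steps.

Fix $R$ with $|R|=k$. Put $s_y=k\sigma_R^v(y)$ and $t_y=k\sigma^w_R(y)$. By (2), each is zero or at least one. Put
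$$a_y=p+(1-p)s_y,\qquad b_y=p'+(1-p')t_y,\qquad e_y=(\sqrt{a_y}-\sqrt{b_y})^2.$$
We must show $\sum(\sqrt{s_y}-\sqrt{t_y})^2\le C\sum e_y$.

If exactly one of $s_y,t_y$ is zero, then $e_y\ge(1-\sqrt{\bar p})^2(1-\bar p)\max(s_y,t_y)$. If both are zero, then $e_y\ge(p-p')^2/4$. So the number $r$ of actors with $t_y=0$ satisfies $r(p-p')^2\le C\sum e_y$.

If both are positive, use $(1-p)(s_y-t_y)=a_y-b_y+(p-p')(t_y-1)$ and $a_y+b_y\le s_y+t_y$ to get
$$(\sqrt{s_y}-\sqrt{t_y})^2\le\frac{(s_y-t_y)^2}{s_y+t_y}\le C\big(e_y+(p-p')^2(t_y-1)\big).$$
Since $\sum_{t_y>0}(t_y-1)=r$, summing proves the claim. ∎

### A.2 Part II: Survival of witnesses

The next lemma carries a one-step inequality from a node to the whole order.

**Lemma 2.** *Let $G$ be a BDT node, $k=|R|$ and $g=|G\cap R|\ge1$. Suppose no actor of $R\setminus G$ is above $G$. Let $f$ and $(f_u)_{u\in R}$ be non-negative, with $f_u=f$ for $u\notin G$.*

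*(a) If $\sum_{u\in G\cap R}f_u\ge(g-1)f$, then $\sum_{u\in R}\sigma_{R-u}(G)f_u\ge(k-1)\sigma_R(G)f$.*

*(b) If $g\ge2$ and $\sum_u\sigma_{G\cap R}(u)f_u\ge f$, then $\sum_u\sigma_R(u)\sigma_{R-u}(G)f_u\ge\sigma_R(G)f$.*

**Proof.** Both claims say that one removal multiplies $\sigma(G)f$, in expectation, by at least $1-\theta/k$. Here $\theta=1$ for a jump and $\theta=0$ for a service. We prove this for $X\cap R$ as $X$ ascends from $G$ to the root. The case $X=G$ is the hypothesis, and is trivial in (a) when $g=1$.

Let $X$ have $k$ waiting actors. Let its child containing $G$ have $a$ waiting actors and value $\phi$ of $\sigma(G)f$. We may assume $a<k$. At an $S$-node the value is still $\phi$. A service must fall in that child, and a jump outside the child changes nothing, so both bounds persist.

At a $P$-node the value is $a\phi/k$. Either kind of removal falls in the child with probability $a/k$. The expected new value is at least
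$$\frac ak\,\frac{a-1}{k-1}\Big(1-\frac\theta a\Big)\phi+\frac{k-a}k\,\frac a{k-1}\phi
=\Big(1-\frac{\theta(a-1)}{a(k-1)}\Big)\frac{a\phi}k\ge\Big(1-\frac\theta k\Big)\frac{a\phi}k.\qquad∎$$

Taking $G=\{y\}$ in (a) gives
$$\sum_{u\in R}\sigma_{R-u}(y)\ge(|R|-1)\sigma_R(y),\tag{6}$$
which is trivial when $y$ is blocked or absent. By reversal, (6) also holds for the probability $b_R(x)$ that a uniform LE of $v[R]$ ends with $x$.

Say that $x$ *releases* $y$ at step $k$ if $y\in R_k$, $U(y)\cap R_k=\{x\}$ and $R_{k-1}=R_k-x$. Use the non-increasing weights
$$\omega(k)=m^{p-1}k^{-p}\le1/k,\qquad \sum_{k=1}^m\omega(k)\le\frac1{1-p}.$$
Define two functions of the list, each zero if its event does not occur:

- $F^v_{I,y}=\omega(k)$ if, in $v$, a member of the set $I$ releases $y$ at step $k$.
- $\Gamma^v_{y,z}=\omega(k)$ if the first state $R_k$ disjoint from $U_v(y)$ contains $y$ and $z$.

For non-maximal $y$, abbreviate $F^v_y=F^v_{I_v(y),y}$.

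**Proposition 2.** *If $z\ne y$ and $U_v(z)\supseteq U_v(y)$, then $\mathbb E_v\Gamma^v_{y,z}\ge\varepsilon/2$. If $y$ is non-maximal with junction $(M,M')$ and $x\in I_v(y)$, then $\mathbb E_vF^v_{\{x\},y}\ge\varepsilon b_M(x)/4$. In particular, $\mathbb E_vF_y^v\ge\varepsilon/4$.*

**Proof.** In the first case put $\psi(R)=\mathbf 1\{y,z\in R\}$, and stop when $U(y)\cap R=\emptyset$. In the second put $\psi(R)=\mathbf 1\{y\in R\}b_{M\cap R}(x)$, and stop when $U(y)\cap R=\{x\}$. In both cases also stop if $\psi=0$.

From any state of size $k$, a jump multiplies $\psi$ in expectation by at least $1-2/k$. In the second case this uses (6). Generating $R_m$ from $[n]$ by jumps therefore gives
$$\mathbb E\psi(R_m)\ge\frac{m(m-1)}{n(n-1)}\psi([n]).$$

Before stopping, $k\ge3$ and a service preserves $\psi$ in expectation. In the first case this is because $y$ and $z$ are blocked. In the second, $y$ is blocked, and a service in $M$ is the first step of a uniform LE on at least two actors. It therefore preserves the expected probability that $x$ is last.

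Since $1-2p/k\ge(1-2/k)^p$, the stopped process $(k(k-1))^{-p}\psi(R_k)$ is a submartingale as $k$ decreases. Its initial mean is at least $m^{2-2p}\psi([n])/(2n^2)$. Its final value is at most $k^{-p}\mathbf 1\{\psi>0\}$. Hence, at the stopping time,
$$\mathbb E[\omega(k);\psi>0]\ge\varepsilon\psi([n])/2.$$

This proves the first claim. In the second case $x$ is now free and blocks $y$. By (2), $x$ leaves before $y$ with probability at least $1/2$, and the weight can only increase. Finally, the numbers $b_M(x)$ sum to one over $I(y)$. ∎

### A.3 Part III: Missing relations add up

**Proposition 3.** *Let $X$ be a set of non-minimal actors of $v$. Suppose that no $x\in X$ is above any member of $J_v(x)$ in $w$. Then $\Delta(v,w)\ge c\varepsilon|X|$.*

**Proof.** Unmarked objects refer to $v$. Say that $x\in X$ *hands over* if it leaves a state $R$ in which it is the only actor above the class $J(x)$. The *value* of the handover is $\sigma_{R-x}(J(x))\le1$. At most one handover occurs per step. Let $Z$ be their total value.

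Write $e_R(y)=\big(\sqrt{\sigma_R^v(y)}-\sqrt{\sigma^w_R(y)}\big)^2$. At a handover, each $y\in J(x)\cap R$ has $\sigma^v_R(y)=0$. So (3), applied in $w$, gives
$$\sigma^v_{R-x}(y)\le2\sigma^w_{R-x}(y)+2e_{R-x}(y)\le4e_R(y)+2e_{R-x}(y).$$
Thus $Z\le12\Lambda$, and it suffices to prove
$$\mathbb E_v\min(1,Z)\ge c\varepsilon|X|.\tag{7}$$

Let $(M_x,M_x')$ be the junction of $x$, and put $\beta_x(R)=\sigma_{M'_x\cap R}(J(x))$. Then $\beta_x([n])=1$. If $x\in R$, inequality (6) gives
$$\sum_{u\in R-x}\beta_x(R-u)\ge(|R|-2)\beta_x(R).\tag{8}$$
Generating $R_m$ by jumps as before,
$$\mathbb E[\beta_x(R_m);x\in R_m]\ge\frac{m(m-1)}{n(n-1)}\ge\frac{m^2}{2n^2}.\tag{9}$$

*The case $p>0$.* Call $M_x$ *open* in $R$ if no actor of $R\setminus M_x$ is above it. While $x\in R$, with $k=|R|$, define
$$\Phi_x=\beta_x(R)\times\begin{cases}\sigma_R(M_x)/|M_x\cap R|&\text{if $M_x$ is open},\\ 1/k&\text{otherwise.}\end{cases}$$
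When $x$ leaves, set $\Phi_x$ equal to the value of its handover, or zero if it does not hand over. While $x$ waits we have $\Phi_x\ge\beta_x(R)/k$, because the product in (1) gives $\sigma_R(M_x)\ge|M_x\cap R|/k$ for open $M_x$.

We claim that one step multiplies $\Phi_x$, in expectation, by at least $1-p/(k-1)$. Assume $\Phi_x>0$. If $M_x$ is not open, a service removes an actor outside $M_x\cup M_x'$ and cannot decrease $\Phi_x$. By (8), a jump multiplies it in expectation by at least $(k-2)/(k-1)$.

If $M_x$ is open, choose a BDT in which $G=M_x\cup M'_x$ is a node. Let $j=|M_x\cap R|$ and $f=\beta_x(R)/j$, so that $\Phi_x=\sigma_R(G)f$. After $u$ is removed, $\Phi_x$ equals $\sigma_{R-u}(G)f_u$, where:

- $f_u=f$ for $u\notin G$;
- $f_u=\beta_x(R-u)/j$ for $u\in M_x'$;
- if $j\ge2$, then $f_x=0$ and $f_u=\beta_x(R)/(j-1)$ for the other $u\in M_x$;
- if $j=1$, then $f_x=\beta_x(R)$.

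The $f_u$ sum to $jf$ over $M_x\cap R$. By (6), they sum to at least $(|M_x'\cap R|-1)f$ over $M_x'\cap R$. So Lemma 2(a) applies. A service in $G$ falls in $M_x$, and by (2) it picks $x$ with probability at most $1/j$. So Lemma 2(b) applies too, and the claim follows.

Let $r_k=\prod_{i=1}^{k-1}(1-p/i)$, so that $(1-p)k^{-p}\le r_k\le k^{-p}$. By the claim, $r_k\Phi_x$, frozen once $x$ has left, is a submartingale. Let $S$ be the sum of these processes over $X$. By (9), its initial mean is at least $(1-p)\varepsilon|X|/2$.

We next bound the contribution of the actors still waiting. Fix $u$. The nodes $M_x$ containing $u$ are nested, and $x\in M_x$. List those with $x\in X\cap R$ in increasing order, with repeats. The $i$th contains at least $i$ waiting actors. Therefore
$$\sum_{x\in X\cap R}\Phi_x\le1+\sum_u\sigma_R(u)\sum_{x\in X\cap R:\,u\in M_x}\frac1{|M_x\cap R|}\le2+\log k.$$
Waiting actors thus contribute at most $K=\sup_kk^{-p}(2+\log k)<\infty$ to $S$. Departed actors contribute at most the total handover value so far.

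Stop when that total first reaches one, or when the queue is empty. At this time $S\le(2+K)\min(1,Z)$. Optional stopping proves (7).

*The case $p=0$.* Given $R_m$, read the list from the bottom. Call $x\in X\cap R_m$ *primed* at the moment the last unread member of $D(x)\cap R_m$ is read, provided that member is in $J(x)$. This has conditional probability $\beta_x(R_m)$. By (9), the number $W\le m$ of actors ever primed has mean at least $|X|m^2/(2n^2)$.

A newly primed actor is minimal among the unread actors. By the reversal of (2), it is read next with probability at least $1/m$. Let $E$ be the event that this happens at least once. Summing conditional probabilities up to the first occurrence gives
$$\Pr(E)\ge\mathbb E[W;E^c]/m\ge\mathbb EW/m-\Pr(E).$$
So $\Pr(E)\ge\varepsilon|X|/4$.

Now read from the top. On $E$, some $x$ hands over and a member of $J(x)$ comes next. After any handover, the conditional probability of this equals the handover's value. Summing until the total value first reaches one gives
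$$\Pr(E)\le2\,\mathbb E\min(1,Z)+\Pr(Z\ge1)\le3\,\mathbb E\min(1,Z).$$
This proves (7). ∎

### A.4 Part IV: Nearby orders have nearly the same classes

Fix $v$. For another VSP $w$, call $y\in R$ *disputed* in $R$ if it is free in exactly one of $v,w$. Let $Y_y^w$ be the largest $\omega(k)$ over states $R_k$ in which $y$ is disputed, or zero if there are none. Call $y$ *good for $w$* if the following hold, and *bad* otherwise:

1. Both $\mathbb E_vY^w_y$ and $\mathbb E_wY^w_y$ are less than $\varepsilon/32$.
2. If $U_w(y)\ne\emptyset$, then $\mathbb E_vF^w_y\ge\varepsilon/16$. If $U_v(y)\neq\emptyset$, then $\mathbb E_wF^v_y\ge\varepsilon/16$.
3. Every $z\ne y$ with $U_w(z)\supseteq U_w(y)$ has $\mathbb E_v\Gamma^w_{y,z}\ge\varepsilon/16$.

**Proposition 4.** *At most $CH^2(v,w)/\varepsilon$ actors are bad for $w$. Two good actors share a class in $v$ if and only if they share a class in $w$.*

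**Proof.** Each of $Y_y$, $F_y$ and $\Gamma_{y,z}$ vanishes if $y$ is absent from the list. Otherwise it is at most $\omega(k_y)$, where $R_{k_y}$ is the last state containing $y$. The $k_y$ are distinct. So any choice of one such function $V_y$ per actor has $\sum_yV_y\le1/(1-p)$.

By (2), a dispute in $R_k$ adds at least $1/(2k)$ to $\Lambda$. Hence $\sum_yY_y^w\le2\Lambda$, and so $\sum_yY_y^w\le C\min(1,\Lambda)$. Proposition 1, applied to $(v,w)$ and $(w,v)$, bounds the number of failures of condition 1.

For the other conditions, the triangle inequality in $\ell^2$ gives
$$\sum_y\Big(\sqrt{\mathbb E_vV_y}-\sqrt{\mathbb E_wV_y}\Big)^2\le\sum_\ell\sum_yV_y(\ell)\Big(\sqrt{Q_{v,p}(\ell)}-\sqrt{Q_{w,p}(\ell)}\Big)^2\le\frac{2H^2(v,w)}{1-p},$$
where $\ell$ runs over lists. For each $y$ failing condition 2 or 3, let $V_y$ be a function witnessing the failure. By Proposition 2, it contributes at least $\varepsilon/16$ to the left side. This proves the first claim.

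Suppose good actors $y,y'$ share a class in $v$ but not in $w$. We may assume $U_w(y)\not\subseteq U_w(y')$. Put $I=I_w(y)$. Its members have the same inferiors in $w$, so none is above $y'$ in $w$.

If a step releases an actor in just one of the two orders, that actor is disputed immediately before or after the step. Therefore
$$F^w_{I,y}\le F^v_{I,y}+Y^w_y,\qquad F^v_{I,y'}\le Y^w_{y'}.$$
Also $\mathbb E_vF^v_{I,y}=\mathbb E_vF^v_{I,y'}$. If $y,y'$ are maximal in $v$, both sides are zero. Otherwise they lie in the lower node $M'$ of one junction of $v$. While an actor of $U_v(y)$ waits, all of $M'$ is blocked, and by (1) service probabilities depend on $M'\cap R$ only through its size. Exchanging $y$ and $y'$ thus preserves the law of the queue up to and including the release.

It follows that $\mathbb E_vF_y^w<\varepsilon/16$, contradicting condition 2. The converse is symmetric. ∎

### A.5 Part V: Counting nearby orders

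Let $\mathcal B=\{w\in\mathcal V_{[n]}:H^2(v,w)\le d\varepsilon\}$. The *record* of $w\in\mathcal B$ is the set of triples $(z,|U_w(z)|,\rho(z))$, one for each bad actor $z$. Here $\rho(z)$ is the least-labelled good member of the $w$-class of $z$, or its least-labelled member if none is good. By Proposition 4 there are at most $(n^3+1)^{\lfloor Cd\rfloor}$ records. Given $v$, the record determines the classes of $w$.

Let $w,w'\in\mathcal B$ have the same record. Suppose $J=J_w(x)$ differs from $J'=J_{w'}(x)$. We claim that one of the following holds:

- $J$ is non-empty and $x$ is above no member of $J$ in $w'$;
- $J'$ is non-empty and $x$ is above no member of $J'$ in $w$.

This is immediate if either set is empty. Otherwise both sets are classes of both orders. If the claim fails, $x$ is above $J'$ in $w$ and above $J$ in $w'$. Then some $y\in J$ is above $J'$ in $w$, and some $z\in J'$ is above $J$ in $w'$. In particular,
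$$y\succ_wz,\qquad z\succ_{w'}y.$$

If both actors are bad, this contradicts the recorded sizes of $U(y)$ and $U(z)$. So by symmetry assume $y$ is good, for both orders. Whenever $\Gamma^w_{y,z}>0$, in the state defining it $y$ is free in $w$ and blocked in $w'$. One of these disagrees with $v$, so
$$\Gamma^w_{y,z}\le Y_y^w+Y_y^{w'}.$$
Taking $\mathbb E_v$ contradicts conditions 1 and 3. This proves the claim.

The triangle inequality gives $H^2(w,w')\le4d\varepsilon$. By Propositions 1 and 3, each alternative in the claim holds for at most $Cd$ actors. So the maps $J_w$ and $J_{w'}$ differ at no more than $Cd$ actors.

The map $J_w$ determines $w$ by transitive closure. Fix one order with a given record. Any other is specified by at most $Cd$ pairs, each consisting of an actor and either a class or $\emptyset$. Hence
$$|\mathcal B|\le(n^3+1)^{\lfloor Cd\rfloor}(n^2+n+1)^{\lfloor Cd\rfloor}.$$
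This proves part 2 of Theorem 1. If $Cd<1$ it gives $\mathcal B=\{v\}$, which is part 1. ∎

## Appendix B: Lower Bounds

**Proposition 5.** *Let $B$ be a non-empty VSP and $X$ a possibly empty one. Let*
$$v=((B\oplus x)\otimes y)\oplus X,\qquad w=(B\otimes y)\oplus x\oplus X,\qquad G=B\cup\{x,y\}.$$
*Then $\mathrm{KL}(Q_{v,p}\|Q_{w,p})\le Cm^{1-p}/|G|^2$.*

**Proof.** By the chain rule and convexity, the divergence is at most $\mathbb E_v\sum_k\mathrm{KL}(\sigma^v_{R_k}\|\sigma^w_{R_k})$. A term vanishes unless $x,y\in R_k$. In that case let $g=|G\cap R_k|$. Both laws choose from $G$ with probability $g/k$. Given this, they choose $x$ with probabilities $1/(g-1)$ and $1/g$, and no other choice contributes to the divergence. Bounding KL by $\chi^2$, the term is at most $(g/k)(g-1)^{-3}$.

The factor $g/k$ is the probability that the next removal is from $G$. So the total is at most
$$\sum_{g\ge2}(g-1)^{-3}\Pr_v(E_g),$$
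where $E_g$ is the event that some state contains $x$, $y$ and exactly $g$ actors of $G$.

Condition on $g_0=|G\cap R_m|$, with $g\le g_0\le m$. Actor $y$ attends with probability $g_0/|G|$. Being blocked, it lasts until $g$ actors of $G$ remain with probability
$$\prod_{j=g+1}^{g_0}(1-p/j)\le\Big(\frac{g+1}{g_0+1}\Big)^p.$$
Given this, each removal from $G-y$ takes $x$ with the uniform probability. So $x$ attends and remains with probability $(g-1)/(|G|-1)$. Thus
$$\Pr_v(E_g)\le2m^{1-p}(g+1)^p(g-1)/|G|^2,$$
and the series converges because $p<1$. ∎

**Proof (Theorem 2, lower bound).** Fix $B$ with $\lceil n/2\rceil$ actors. Let $w$ consist of $B\otimes y$ and $r=\lfloor n/2\rfloor-1\ge4$ isolated actors. For each isolated $x$, let $v_x$ add the relation $x\succ y$. By Proposition 5, the divergence of $N$ lists under $v_x$ from $N$ lists under $w$ is at most $CN\varepsilon$. The Fano and Bretagnolle–Huber inequalities (Tsybakov, 2009, Ch. 2) give
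$$\delta\ge1-\frac{CN\varepsilon+\log2}{\log r},\qquad\delta\ge\tfrac14e^{-CN\varepsilon}.$$
Together these imply $N\varepsilon\ge c\log(n/\delta)$. ∎

The prior of Jiang et al. (2023) draws one of the $(2n-3)!!$ binary tree topologies uniformly. Each internal node is parallel with probability $1-q$, and otherwise series with a fair choice of upper child. For $n\ge4$, BDTs of the form $(B\oplus x)\otimes y$ have total mass
$$\frac{n(n-1)}{(2n-3)(2n-5)}\cdot\frac{q(1-q)}2\ge\frac{q(1-q)}8.$$
They pair off with the equally probable BDTs $(B\otimes y)\oplus x$. If $N\le c/\varepsilon$, Proposition 5 and Pinsker's inequality put each pair of data laws within total variation $1/2$. The two error probabilities in a pair then sum to at least $1/2$. So the average error is at least $q(1-q)/16$.

## Appendix C: Proof of Theorem 4

### C.1 Complete lists without noise

Apply the following procedure recursively to a set $W$, starting from $[n]$ and stopping at single actors. Let $k=|W|$.

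1. Restrict the lists to $W$. If some proper non-empty set is a prefix of every list, cut at all such prefixes and compose the pieces in series.
2. Otherwise, independently for each list, assign its actors the sorted values of $k$ uniform variables on $[0,1]$ as *times*. Group the lists in pairs, with time vectors $t,t'$. Join $x$ to $y$ if $x$ precedes $y$ in every list, but $t'_y<t_x$ in at least a fraction $c_0/(2n)$ of the pairs. Compose the connected components in parallel.

There are fewer than $n$ calls, each costing $O(n^2N)$ operations; we abort if a call fails to split its set. It suffices to show that at each true MDT node the procedure fails to find the children with probability at most $Cn^2e^{-cN/n}$.

*Step 1.* Every boundary between children of an $S$-node is a common prefix. We must exclude proper common prefixes within a $P$-node, of size $k$ say. Fix $0<j<k$ and count the actors of one child among the first $j$ positions. That child's set of positions is uniform. Exchanging a random position among the first $j$ with a random later one preserves this law.

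At least $\min(j,k-j)$ of the $j(k-j)$ exchanges alter the count, so it changes with conditional probability at least $1/(k-1)$. The probability $s$ of any one value therefore satisfies $1-s\ge s/(k-1)$, that is, $s\le1-1/k$. So all lists share a prefix set of size $j$ with probability at most $(1-1/n)^{N-1}$.

*Step 2.* Let $W$ be a $P$-node and put $\theta=\Pr(t'_y<t_x)$. The time vector is uniform on the order polytope (Stanley, 1986), so different children have independent times. If $x,y$ lie in different children, then $\theta=\Pr(y\text{ precedes }x)$. Except with probability $Ce^{-cN/n}$, they are not joined: some list reverses them if $\theta\ge c_0/(4n)$, and a Chernoff bound applies otherwise.

Each child is connected by its immediate relations. By another Chernoff bound, it now suffices to prove $\theta\ge c_0/k$ for $x\in I(y)$, with an absolute constant $c_0$.

Work in $v[W]$, and let $s$ be the latest time in $U(y)$. Given all other times, $t_y$ is uniform on an interval starting at $s$. So it is stochastically at most $s+(1-s)\xi$, for an independent uniform $\xi$. Likewise $t_x$ is conditionally uniform on an interval ending at the earliest time in $D(x)$, which exceeds $s$. So it is stochastically at least $s\xi$. With $s'$ an independent copy of $s$ and $B=s(1-s')+s'(1-s)$,
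$$\theta\ge\mathbb E\frac{(s-s')_+^2}{2s(1-s')}\ge\frac14\,\mathbb E\frac{(s-s')^2}B.$$

Condition on the ranks of $s$ and $s'$ in their lists. They are then independent Beta variables with log-concave densities, means $\nu,\nu'$, and variances $\nu(1-\nu)/(k+2)$ and $\nu'(1-\nu')/(k+2)$. Hence
$$\mathbb EB=\nu(1-\nu)+\nu'(1-\nu')+(\nu-\nu')^2\le(k+2)\,\mathbb E(s-s')^2.$$
A real variable $V$ with log-concave density satisfies $\mathbb EV^2\le C(\mathbb E|V|)^2$ for an absolute $C$ (Borell, 1974). Apply this to $s-s'$. By Cauchy–Schwarz,
$$\mathbb E\frac{(s-s')^2}B\ge\frac{(\mathbb E|s-s'|)^2}{\mathbb EB}\ge\frac c{k+2}.\qquad∎$$

### C.2 Noisy and incomplete lists

For $z\ne y$, let $u(z,y)$ be the probability that both attend and $y$ precedes $z$. Let
$$e(z,y)=\mathbb E_v\sum_k\mathbf 1\{y,z\in R_k\}/k\ge n^{-2}.$$
Then $s(z,y)=u(z,y)-p\,e(z,y)$ is the probability that $y$ is served while $z$ waits. It vanishes if $z\succ y$. So $\min_{z,y}u/e$ equals $p$, unless $v$ has no relations, in which case it equals $1$.

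By Hoeffding's inequality, polynomially many lists estimate all $u$ and $e$ to any fixed inverse-polynomial accuracy. We can therefore recognise the order with no relations. Otherwise we can estimate $p$, and then every $s(z,y)$ to within $\gamma=(1-\bar p)/(32n^5)$.

Let $S(y)$ contain those $z$ whose estimate is at most $\gamma$. Then $S(y)\supseteq U(y)$, and $s(z,y)\le2\gamma$ for $z\in S(y)$. By (2), a free actor is served next with probability at least $(1-p)/n$. So the event $E_y$, that $y$ is ever free while a member of $S(y)$ waits, has probability at most
$$2\gamma n^2/(1-p)\le n^{-3}/16.$$

For $x\in S(y)$, let $\theta(x,y)$ be the probability that some state contains $y$ and meets $S(y)$ exactly in $\{x\}$. If $x\notin U(y)$, this event implies $E_y$, so $\theta(x,y)\le n^{-3}/16$.

If $x\in I(y)$, then Proposition 2 and $b_M(x)\ge1/n$ show that $x$ releases $y$ with probability at least $\varepsilon/(4n)\ge n^{-3}/4$. Outside $E_y$, no other member of $S(y)$ is waiting at that step. So $\theta(x,y)\ge3n^{-3}/16$.

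Estimate each $\theta(x,y)$ from polynomially many fresh lists, and keep the pairs whose estimate exceeds $n^{-3}/8$. With the required probability, every kept pair is a true relation and every immediate relation is kept. Their transitive closure is $v$. ∎
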